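# BANKING WITHOUT FORECASTS: HOW MISSED DEADLINES REVEAL WHAT TO PREPARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preparation that finishes nearly as often as the best one can be found without forecasting which inputs will change. We study banking for ordered associative computations: an evaluation tree and $M$ saved results are chosen before some of $m$ inputs change, and the remaining work must fit a cap $L$. We give a deterministic polynomial-time policy that observes only the operations it was executing when it missed a deadline. On every update sequence it misses at most $1+\epsilon$ times as often as the best fixed preparation, plus $O(M\log(m/\epsilon))$ further times. It keeps the same preparation budget and uses $O(M/\epsilon)$ records and cap $O(L\log(2/\epsilon))$. For deterministic policies both factors have optimal order, as does the additive term at fixed $\epsilon$. The policy also tracks changing preparations and gives a polynomial-time planner for arbitrarily correlated updates. The proof merges any distribution over incompatible trees into one bank that is fast wherever a small fraction of the trees is fast. Extra resources alone do not explain the guarantee: with any constant factors, a fixed list of exact expectations must have length $\exp(\Omega(\sqrt M))$ to guarantee even a small completion probability.

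## 1 INTRODUCTION

Spare compute can be spent before a request arrives, but its results may be stale by the time they are needed. Anonymous (2026), hereafter the source paper, formalizes this as *banking*. A system chooses an evaluation tree and a limited set of saved results, some inputs change, and the computation must finish within a work cap. The source paper shows that mean work does not identify a good bank, while complete independent histories do. It also proves that exact planning is NP-hard, and it leaves efficient planning, partial observation and drift outside its guarantees. A running system faces all three at once. *Can it still finish nearly as often as a system that knew the right preparation in advance?*

We show that it can, once storage and the cap are enlarged by constant factors. The policy assumes no update law and never sees which inputs changed. After a timely request it does nothing. After a late one it reads its own execution trace, cut off at the deadline, and replans in polynomial time. Over every window of requests, its misses exceed those of the best bank by a factor of at most $1+\epsilon$, up to an additive term independent of the window's length. The comparator may also change its bank, at a polylogarithmic charge per changed record.

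The obstacle is that preparations cannot vote in the usual way. Saved intervals from different trees cross, so the union of two banks need not be a bank. Trees that work well on the same update may also have no record in common. We construct a *consensus* bank from any distribution over trees. On every change set simultaneously, it is fast if a small fraction of those trees is fast. When it is slow, its own invalid records yield a score that is small on average but large for every tree that would have finished. This score adds over tree nodes, so exponentially many trees can be reweighted efficiently.

The guarantee depends on feedback. With any constant enlargement of storage and cap, there are instances on which every fixed list of $\exp(o(\sqrt M))$ exact expectations leaves a planner almost always late, although an informed bank is almost always timely. Polynomially many expectations suffice when each is chosen in response to the current bank.

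## 2 Related Work

**Preparing for a deadline.** The source paper's planners for general updates take time exponential in $M$ or in the number of histories. Sparse prefix caching optimizes expected recomputation for one overlap depth and allows drift (Shirokikh & Nikolenko, 2026). Tail-optimized caching controls excess latency in a stochastic conversation model (Zhang et al., 2025). File-bundle caching handles set requests over given items (Qin & Etesami, 2020). We count missed deadlines under arbitrary set updates while choosing both the tree and its records. Comparison with a less well resourced optimum follows Sleator & Tarjan (1985). Relaxing budget and failure probability together is established for covering problems (Swamy, 2011; Xie & Ahmed, 2020).

**Combining and learning trees.** The closest structural result is that of Angelopoulos et al. (2024). By recursive median splits they merge $r$ search trees, increasing each single key's depth by the optimal factor $\lceil\log_2(r+1)\rceil$. Splitting by weight goes back at least to Mehlhorn (1975) and is also used to round fractional search trees (Sadeh et al., 2025). Our consensus controls the shared work of every *set* of inputs, bounds storage, and competes with a quantile of any distribution.

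The update uses weighted majority (Littlestone & Warmuth, 1994), fixed share (Herbster & Warmuth, 1998) and weight pushing (Takimoto & Warmuth, 2003; Rahmanian et al., 2017). Weight pushing requires an observed additive loss. Whether another bank would have missed is neither observed nor additive, and the consensus supplies a substitute.

**Limits of fixed statistics.** The source paper's separation concerns interval means at unchanged budgets. Cristi et al. (2026) construct many scalar laws with common moments. Daniely & Feldman (2019) separate adaptive from nonadaptive statistical queries answered with a tolerance. Our lower bound allows arbitrary features, exact answers and enlarged resources. It adapts the dual polynomial for OR (Špalek, 2008; Bun & Thaler, 2015) and the lifting idea of the pattern matrix method (Sherstov, 2011).

## 3 Can one preparation stand in for many?

**Execution and budgets.** We use the source paper's unit-cost model with free reuse. There are $m$ ordered inputs and $m-1$ *gaps* between neighbors. An ordered binary tree has one operation per input and one combination per gap, so we identify its $n=2m-1$ operations with inputs and gaps. An interval $I$ *contains* its inputs and the gaps between them, $2|I|-1$ operations in all. Its *boundaries* are the at most two gaps just outside it.

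A *bank* $A$ is a laminar family of intervals, called records: any two are nested or disjoint. Every bank extends to an ordered tree. A mask $J\subseteq[m]$ lists the changed inputs. An interval is *hit* if it meets $J$, and *valid* otherwise. The work is

$$C_A(J)=\#\{\text{operations contained in no valid record of }A\}.$$

Enlarging $J$ cannot reduce work, and enlarging $A$ cannot increase it. The preparation cost, or Build, is $n-C_A(\varnothing)$. A bank is *feasible* if it has at most $M$ records and Build at most $b=n-d$. Throughout, $M,L\ge1$ and $0\le d\le\min\{L,n-1\}$ are integers.

**Skeletons and top cuts.** A *skeleton* $\sigma$ is a binary tree of intervals with root $[m]$. Each internal node is split in two at one of its gaps, called a *cut*. The leaves are *blocks*, and $k(\sigma)$ is the number of cuts. We regard $\sigma$ as the bank of all its $2k(\sigma)+1$ nodes. It executes the cuts of hit internal nodes and all operations in hit blocks. Every bank with $M$ records is contained in a skeleton with at most $2M$ cuts (Lemma A.1). We ignore Build until Section 4.

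For an interval $I$, take the smallest node of $\sigma$ containing $I$. The *top cut* $\rho_\sigma(I)$ is that node's cut, or $\bot$ if the node is a block. Equivalently,

$$\rho_\sigma(I)=x\iff x\text{ is a gap of }I\text{ and }\sigma\text{ splits some }K\supseteq I\text{ at }x.\tag{1}$$

**Theorem 1 (Consensus of preparations).** *Let $\mu$ be a distribution on skeletons, let $h\ge1$ be an integer, and put $\tau=2^{-h}$. There is a skeleton $\widehat\sigma$ with $k(\widehat\sigma)\le2\,\mathbb E_\mu k/\tau$ and the following property. For every nonempty mask $J$ there are a number $w(J)>0$ and a score $G_J$ on skeletons, with values in $[0,1]$, such that*

$$C_{\widehat\sigma}(J)\le\min\{h\,w(J),\ w(J)+k(\widehat\sigma)\},\tag{2}$$

$$\mathbb E_\mu G_J\le2\tau,\qquad G_J(\sigma)\ge1-\frac{C_\sigma(J)}{w(J)}\quad\text{for every }\sigma.\tag{3}$$

*Both depend on $J$ only through the hit blocks of $\widehat\sigma$. Moreover, $G_J(\sigma)$ is a sum of coefficients $\theta(K,x)$ over the splits $(K,x)$ made by $\sigma$.*

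*Proof.* **Construction.** Put $p_I(x)=\mu(\rho_\sigma(I)=x)$ and $p_I=\sum_xp_I(x)$, summing over the gaps of $I$. Build a multiway tree $\Gamma$ with root $[m]$.

If $p_I\le2\tau$, declare $I$ terminal. Otherwise scan its gaps from left to right, accumulating $p_I(x)$. Whenever the total exceeds $\tau$, divide $I$ at the current gap and reset the total to zero. Recurse on the pieces.

A nonterminal $I$ is divided at least once and fewer than $p_I/\tau$ times, so it has at most $2^h$ children. Every child $I'$ satisfies

$$\mu\big(\rho_\sigma(I)\text{ is a gap of }I'\big)\le\tau.\tag{4}$$

Join the children by a binary tree of depth at most $h$. The result is $\widehat\sigma$, and its blocks are the terminal intervals.

**Escapes and storage.** Say that $\sigma$ *escapes* $I\in\Gamma$ in either of two cases:

- $I$ is terminal and $\rho_\sigma(I)\ne\bot$;
- $I$ is nonterminal, has a parent $I^+$ in $\Gamma$, and $\rho_\sigma(I^+)$ is a gap of $I$.

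Each interval is escaped with probability at most $2\tau$. Call $I$ *fresh* for $\sigma$ if it is nonterminal, is not escaped, and has $\rho_\sigma(I)\ne\bot$.

Distinct fresh intervals have distinct top cuts. Indeed, suppose $I\ne I'$ have the same top cut $x$. Both contain $x$, so one lies below the other, say $I'\subset I$. The parent of $I'$ contains $x$ and lies inside $I$, so its top cut is $x$ by (1). Hence $I'$ is escaped.

Thus at most $k(\sigma)$ intervals are fresh. By (4), a nonterminal $I$ is fresh with probability at least $p_I-\tau\ge p_I/2$. Therefore

$$k(\widehat\sigma)\le\sum_{I\text{ nonterminal}}p_I/\tau\le2\,\mathbb E_\mu k/\tau.$$

**The score.** Let $w_I=2|I|-1$ for terminal $I$ and $w_I=1$ otherwise. Summing over the hit intervals of $\Gamma$, define

$$w(J)=\sum_{I\text{ hit}}w_I,\qquad G_J(\sigma)=\frac1{w(J)}\sum_{I\text{ hit}}w_I\,\mathbf 1\{\sigma\text{ escapes }I\}.\tag{5}$$

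Then $\mathbb E_\mu G_J\le2\tau$. By (1), each escape indicator is a sum of indicators of splits, which gives the additive form.

For the second part of (3), assign $w_I$ operations to every hit interval $I$ that $\sigma$ does not escape.

- If $I$ is fresh, assign the cut $\rho_\sigma(I)$. Its node in $\sigma$ contains $I$ and is therefore hit, so $\sigma$ executes this cut.
- Otherwise $\rho_\sigma(I)=\bot$. Then $I$ lies in a hit block of $\sigma$, which executes every operation in $I$. Assign all of them if $I$ is terminal. If it is not, assign one gap at which $\Gamma$ divides $I$.

Operations of the first kind are distinct cuts of $\sigma$. Those of the second kind are not cuts of $\sigma$. They are distinct because the dividing gaps and terminal intervals of $\Gamma$ partition the operations. Hence $w(J)(1-G_J(\sigma))\le C_\sigma(J)$.

**Work.** The operations in hit blocks, together with the cut of $\widehat\sigma$ at each hit nonterminal interval, number $w(J)$. Every other executed operation is the cut of a binary node strictly between a hit interval of $\Gamma$ and its parent. There are at most $k(\widehat\sigma)$ such cuts. There are also at most $h-1$ per hit interval, hence at most $(h-1)w(J)$. This proves (2). □

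**One bank matches a portfolio.** Suppose $\mu(C_\sigma(J)\le L)\ge4\tau$. Then (3) gives $4\tau(1-L/w(J))\le2\tau$, so $w(J)\le2L$ and $C_{\widehat\sigma}(J)\le2hL$. In particular, any $r$ banks of size $M$ merge into one bank of size $O(rM)$ with

$$C_{\widehat\sigma}(J)\le2\lceil\log_2(4r)\rceil\min_{i\le r}C_{A_i}(J)\qquad\text{for all }J\subseteq[m].$$

## 4 Learning from Missed Deadlines Alone

In round $t$, a policy builds a bank from the current snapshot with a new allowance $b$. An arbitrary mask $J_t$ then occurs, and the required operations execute in depth-first order. The policy *misses* if their number exceeds its cap $L'$. Its only feedback is the *trace* of a miss: the identities of the first $\lfloor L'\rfloor+1$ required operations.

For $\epsilon,\gamma\in(0,1]$, set

$$h=\Big\lceil\log_2\frac{16}{\epsilon\gamma}\Big\rceil,\qquad M'=13\cdot2^hM,$$

$$L'=d+1+\min\{h(1+\gamma)L,\ (1+\gamma)L+6\cdot2^hM\}.\tag{6}$$

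**Theorem 2 (Missed deadlines suffice).** *There is a deterministic policy with at most $M'$ records, Build at most $b$ and cap $L'$, whose planning time per miss is polynomial in $m$ and $h$, with the following guarantee. Take any mask sequence, any window of consecutive rounds, and any banks $A_t$ with at most $M$ records. Within the window, let $N$ count the policy's misses, let $N^*$ count rounds with $C_{A_t}(J_t)>L$, and let $R=\sum_t|A_t\triangle A_{t+1}|$. Then*

$$N\le(1+\epsilon)N^*+O\!\left(\frac{M+R\log(2M)}{\gamma}\,\log\frac{2m}{\epsilon\gamma}\right).\tag{7}$$

Taking $\gamma=1$ gives $O(M/\epsilon)$ records and cap $O(L\log(2/\epsilon))$. When $d+M=o(L)$ and $\epsilon,\gamma$ are fixed, the second bound in (6) gives cap $(1+\gamma+o(1))L$. In that regime constant-factor storage brings both the deadline and the miss rate arbitrarily close to the comparator's.

**The policy.** A *rule* for an interval $I$ either splits it at a specified gap or stops. The policy stores probabilities $q(\cdot\mid I)$ for the $|I|$ rules of every interval. Applying them independently from the root generates a distribution $\mu$ on skeletons, and $\mu(\sigma)$ is the product of the probabilities of its rules. The policy deploys the consensus of $\mu$ with $\tau=2^{-h}$.

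Put $\delta=\tau/(40m^2)$. An update with score $G$ has three steps.

1. Form $\mu_1\propto\mu\,2^G$.
2. Form $\mu_2\propto\mu_1e^{-\lambda k}$. Choose $\lambda\ge0$ so that $\mathbb E_{\mu_2}k\le2M+\frac12$, with $\mathbb E_{\mu_2}k\ge2M$ if $\lambda>0$.
3. Let $q_2$ be the rule probabilities of $\mu_2$. Store new probabilities $q\ge(1-\delta)q_2+\delta/(2m)$.

Initially, apply step 3 to the rules that always stop. Since $G$ and $k$ add over splits, $\mu_2$ is again generated by rule probabilities. Appendix A.2 carries out these steps in polynomial time.

**Lemma 3 (Progress of one update).** *The policy always has $\mathbb E_\mu k\le2M+1$. Put $\Phi(\sigma)=-\log_2\mu(\sigma)$ and $\Lambda=\log_2(2m/\delta)$. If $k(\sigma)\le2M$, then $0\le\Phi(\sigma)\le(4M+1)\Lambda$. For such $\sigma$, an update with $0\le G\le1$ and $\mathbb E_\mu G\le2\tau$ increases $\Phi(\sigma)$ by at most $3\tau-G(\sigma)$.*

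*Proof.* A skeleton has fewer than $2m$ rules, so step 3 gives $\mu\ge(1-2m\delta)\mu_2$. As $k<m$, it raises $\mathbb Ek$ by at most $2m^2\delta\le\frac12$. Each of the at most $4M+1$ rules of $\sigma$ contributes between $0$ and $\Lambda$ to $\Phi(\sigma)$.

Since $2^G\le1+G$, step 1 adds at most $\log_2(1+2\tau)-G(\sigma)\le2.9\tau-G(\sigma)$ to $\Phi(\sigma)$. In step 2, the derivative of $\ln\mu_2(\sigma)$ in $\lambda$ is $\mathbb E_{\mu_2}k-k(\sigma)$. This is nonincreasing in $\lambda$ and is nonnegative at any chosen $\lambda>0$. Step 2 therefore adds nothing. Step 3 adds at most $-2m\log_2(1-\delta)\le4m\delta\le\tau/10$. □

*Proof of Theorem 2.* **Budgets.** Leave the first $u=\lceil d/2\rceil$ inputs unprepared and run the policy on the remaining suffix. Build is $n-2u\le b$, and the $2u\le d+1$ operations outside the suffix always execute.

Intersect the comparator's records with the suffix. This increases neither their number, nor $R$, nor the work inside the suffix. We may thus consider the suffix alone, with cap $L''=L'-d-1$. Theorem 1 and Lemma 3 give $k(\widehat\sigma)\le6M/\tau$, hence at most $M'$ records.

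**Reading a trace.** The trace of a miss contains more than $L''$ suffix operations. Let $\mathcal B$ be the set of blocks containing one of them. These blocks are hit. For the analysis, choose $J'\subseteq J_t$ with one input in each.

A cut executes only after some hit block below it. Hence every suffix operation in the trace also executes under $J'$, and $C_{\widehat\sigma}(J')>L''$. By (2) and (6),

$$w(J')>(1+\gamma)L.$$

The policy updates with $G=G_{J'}$, which it computes from $\mathcal B$ without knowing $J'$.

**Counting misses.** Lemma A.1 gives skeletons $\sigma_t\supseteq A_t$ with at most $2M$ cuts, whose transitions introduce $R'=O(R\log(2M))$ rules in total. Each introduced rule raises $\Phi(\sigma_t)$ by at most $\Lambda$.

In at least $N-N^*$ rounds the policy misses while $A_t$ finishes. In these rounds $C_{\sigma_t}(J')\le C_{A_t}(J_t)\le L$, so (3) gives $G(\sigma_t)\ge\gamma/(1+\gamma)\ge\gamma/2$. Summing Lemma 3 over the window,

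$$\frac\gamma2(N-N^*)\le3\tau N+(4M+1+R')\Lambda.$$

Since $6\tau/\gamma\le3\epsilon/8$ and $(1-3\epsilon/8)^{-1}\le1+\epsilon$, it follows that

$$N\le(1+\epsilon)N^*+4(4M+1+R')\Lambda/\gamma.\qquad\square$$

**Corollary 4 (Efficient planning and learning).** *For any update law $P$, let $f^*$ be the least value of $P(C_A>L)$ over feasible banks.*

*(a) Given $P$ as a list of masks with rational probabilities, a deterministic algorithm finds a bank with budgets $(M',b)$ and $P(C>L')\le(1+\epsilon)f^*$. Its time is polynomial in $m$, the input length and $1/(\epsilon\gamma)$.*

*(b) After $s$ i.i.d. rounds from $P$, the bank of a uniformly random round has expected miss probability at most $(1+\epsilon)f^*+O(M\Lambda/(\gamma s))$.*

*Proof.* For (a), repeatedly update with $G=\mathbb E_P[G_J\mid\text{miss}]$, stopping if the miss probability is zero. Suppose that probability exceeds $(1+\epsilon)f^*$. Conditional on a miss, an optimal bank then finishes with probability at least $\epsilon/2$. Its skeleton has $G\ge\epsilon\gamma/4\ge4\tau$, so its potential falls by at least $\tau$. This can happen at most $(4M+1)\Lambda/\tau$ times in succession. Return the best bank visited. For (b), take expectations in (7) with $R=0$. □

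**Theorem 5 (The resources are necessary).** *Let $M\ge2$, $L=3(M-1)$, $d=0$ and $0<\epsilon\le1$. Consider a deterministic policy with any positive integer budgets $M',L'$. Suppose it guarantees $N\le(1+\epsilon)N^*+B$ against every fixed feasible bank on every sequence, with $B$ independent of the sequence.*

*(a) If $m\ge(M'+1)(L'+1)$, then $M'\ge(M-1)(1+1/\epsilon)$.*

*(b) If $m\ge(M-1)\lceil1/\epsilon\rceil$, then $L'\ge(L/3)\log_2(1/\epsilon)$.*

*(c) If $m\ge M$ and the policy observes at most the validity of its own records, then*

$$B\ge\frac{M-1}2\left(\frac{\log(\lfloor m/(M-1)\rfloor/L')}{\log(1+4M'/(M-1))}-1\right).$$

*Parts (a) and (b) allow complete masks and unlimited computation.*

Appendix B gives the proof. For $M'=O(M)$ and large $m\ge(2ML')^2$, part (c) is $\Omega(M\log m)$.

## 5 Overlap and late reassociation preserve the guarantee

The comparator need not commit to a tree. A *free preparation* builds at most $n$ intervals, each a single input or the union of two adjacent intervals already built. It retains any $M$ of them, possibly crossing. After seeing $J$, it selects disjoint valid records and pays for the operations outside them.

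**Proposition 6 (One tree suffices).** *For every free preparation and cap $L$, some skeleton with at most $4M$ cuts has work at most $3L$ on every mask that the preparation completes within $L$. Theorem 2 with parameters $(8M+1,3L)$ therefore competes with every fixed free preparation.*

*Proof.* Assume some mask is completed. For each completed $J$, expand the selected records into their Build trees and join everything into an ordered tree $T_J$. At least $n-L$ of its nodes are valid built intervals, so $J$ hits at most $L$ built intervals. Fix one such tree $T$. At most $L$ of its nodes are unbuilt, so every completed mask hits at most $2L$ nodes of $T$.

Let $X$ be the set of at most $2M$ record boundaries. It divides $[m]$ into atoms. Every record meeting a hit atom is hit, so the hit atoms of a completed mask contain at most $L$ operations.

Build a skeleton from the root. Stop at $I$ if it contains no gap of $X$. Otherwise let $x^-\le x^+$ be the extreme gaps of $X$ in $I$, and split at the gap of $[x^-,x^+]$ nearest to $\rho_T(I)$.

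The gap $\rho_T(I)$ either becomes the cut or lies in a child that is a block. Distinct internal nodes therefore have distinct top cuts in $T$. Whenever $I$ is hit, so is the node of $T$ split at $\rho_T(I)$. Hit internal nodes thus cost at most $2L$. Blocks lie inside atoms and cost at most $L$.

Finally, each cut either belongs to $X$ or separates two consecutive members of $X$ that until then shared a node. There are at most $2|X|$ such cuts. □

## 6 Fixed forecasts cannot replace feedback

A *forecast* of length $D$ reports $\mathbb E_P\phi_1,\ldots,\mathbb E_P\phi_D$ exactly, for real functions $\phi_j$ of the mask fixed before $P$. Examples include the mean work of selected banks, their completion probabilities, and joint validity probabilities of any order.

**Theorem 7 (Fixed forecasts must be exponentially long).** *For every integer $c\ge1$ and $0<\eta<1/2$ there is $c_0>0$ such that the following holds for all large $M$, with $L=3M$, $d=0$ and some $m=O_{c,\eta}(M^2)$. For every forecast of length $D\le2^{c_0\sqrt M}$, there are laws $P_1,\ldots,P_r$ with identical forecasts such that:*

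- *each $P_i$ has a feasible bank with $P_i(C\le L)\ge1-\eta$;*
- *every bank with at most $cM$ records has $\frac1r\sum_iP_i(C\le cL)\le\eta$.*

Consequently every forecast-based decision, even a randomized one, completes with probability at most $\eta$ under some $P_i$. By contrast, (5) shows that each iteration of Corollary 4(a) needs only $O(M')$ expectations. At fixed $\epsilon,\gamma$, a total of $O(M^2\log m)$ adaptively chosen expectations suffices for every law.

**Why no features escape the comparison.** Law $P_i$ usually changes one input from a hidden group $i$, among many distracting changes. A small correction to each law cancels the group's low-order effect. Random placement of the distractions makes the remaining effect nearly orthogonal to the given features. A second small correction makes the forecasts exactly equal. Appendix C gives the proof.

**The exponent is sharp up to a logarithm.** Assigning each operation to the smallest record containing it gives the source paper's identity $C_A=a+\sum_vw_vZ_v$. Here $Z_v$ indicates that record $v$ is hit, and $a,w_v\ge0$. For $\lambda=\eta/L$,

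$$e^{-\lambda C_A}=e^{-\lambda a}\,\mathbb E_S\prod_{v\in S}(1-Z_v),$$

where $S$ includes each $v$ independently with probability $1-e^{-\lambda w_v}$.

A conjunction of at most $M$ bits is approximated pointwise within $\eta$ by a polynomial of degree $O(\sqrt{M\log(1/\eta)})$ (Buhrman et al., 1999). Hence $m^{O(\sqrt{M\log(1/\eta)})}$ joint validity probabilities estimate every $\mathbb Ee^{-\lambda C_A}$ within $\eta$. Moreover,

$$\mathbf 1\{C\le L\}-\eta\le e^{-\lambda C}\le\mathbf 1\{C\le(L/\eta)\ln(1/\eta)\}+\eta.$$

The feasible bank with the largest estimate therefore misses the cap $(L/\eta)\ln(1/\eta)$ with probability at most $f^*+4\eta$. For polynomial $m$ and fixed $\eta$, this forecast has length $\exp(O(\sqrt M\log M))$.

## 7 Discussion and limitations

With constant-factor storage and deadline, near-optimal banking needs no update law, no complete histories and no exponential search. The useful statistics are those of the current bank's failures, and no short list fixed in advance can replace them.

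The results assume unit costs, free reuse and a new Build allowance each round. They do not give near-optimality at unchanged storage and cap. The constants in (6) are large and unoptimized, and each planning pass over all rules takes cubic time in $m$. We report no experiments.

Theorem 5 concerns deterministic policies on worst-case instances. With complete masks and exponential time, randomized weighted majority over all banks needs no extra resources. The best trade-off for efficient randomized policies remains open, as does the necessity of the factor $\log(2M)$ per changed record.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs were checked by derivation, without formal verification or computation.

## A STABLE SKELETONS AND IMPLEMENTATION

### A.1 From changing banks to changing skeletons

**Lemma A.1 (Stable completion).** *For every finite sequence of banks $A_t$ with at most $M$ records, there are skeletons $\sigma_t\supseteq A_t$ with at most $2M$ cuts. They can be chosen so that the number of rules of $\sigma_{t+1}$ absent from $\sigma_t$, summed over $t$, is $O(\log(2M)\sum_t|A_t\triangle A_{t+1}|)$.*

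*Proof.* Give the gaps independent uniform priorities, shared by all banks. For a bank $A$, let $X$ be its set of record boundaries. Order $X$ first by the number of records containing the gap, then by priority. Define $\sigma(A)$ by splitting each interval at its earliest member of $X$, stopping when it has none. There are at most $2M$ cuts.

An interval $I$ is a node exactly when its boundaries belong to $X$ and precede all members of $X$ inside $I$. Necessity follows from the splitting order. For sufficiency, a node strictly containing $I$ contains a boundary of $I$. It is therefore split outside $I$, and one of its children still contains $I$.

Let $K\in A$. By laminarity, a record containing a boundary of $K$ contains all of $K$. The gaps inside $K$ lie in all those records and in $K$ itself. Hence $K$ is a node, and $A\subseteq\sigma(A)$.

Now insert or delete one record $Q$. If $Q=[m]$, nothing changes. Otherwise two observations locate the new rules.

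First, let $Y$ be the at most four inputs adjacent to the boundaries of $Q$. If $I$ avoids $Y$, its gaps and boundaries lie all inside or all outside $Q$, and none is a boundary of $Q$. Their membership in $X$ and their relative order are unchanged. Every new rule therefore belongs to an interval meeting $Y$.

Second, group the nodes by the smallest member $K$ of $A\cup\{[m]\}$ containing them. Nodes in the group of $K$ split only at boundaries of its maximal proper subrecords. These cuts lie in equally many records and are ordered by priority alone. The group's rules thus depend only on $K$, those subrecords and the priorities. Only the groups of $Q$ and of its parent can change.

Fix a group and an input $j$. A node containing $j$ splits at the group's $i$th cut to the left of $j$ only if that cut has the earliest priority among those $i$ cuts. This has probability $1/i$, and the same holds on the right. The expected number of new rules is consequently at most

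$$8\Big(1+2\sum_{i\le2M}1/i\Big)=O(\log(2M)).$$

Pass from $A_t$ to $A_{t+1}$ by deletions followed by insertions. Every intermediate family is a bank with at most $M$ records. Sum over these steps, and fix priorities for which the total is at most its expectation. □

### A.2 Polynomial-time updates

Write $I_x^-,I_x^+$ for the two sides of a split, and let $\theta$ be the coefficients of $G$. In order of increasing interval length, compute

$$Z(I)=q(\mathrm{stop}\mid I)+\sum_xq(x\mid I)\,2^{\theta(I,x)}e^{-\lambda}Z(I_x^-)Z(I_x^+).$$

Dividing each summand by $Z(I)$ gives $q_2(\cdot\mid I)$, because the factors $Z$ telescope along a skeleton. A top-down pass then gives the probability of every split. Sums of these probabilities give $\mathbb Ek$ and, by (1), every $p_I(x)$. Each pass uses $O(m^3)$ arithmetic operations.

The skeleton without cuts has $\mu_1$-probability at least $\delta/(4m)$. Hence $\mathbb E_{\mu_2}k\le1$ at $\lambda=\ln(4m^2/\delta)$. The derivative of $\mathbb E_{\mu_2}k$ in $\lambda$ is $-\operatorname{Var}k\in[-m^2,0]$. Bisection therefore finds an admissible $\lambda$ in $O(\log(m/\delta))$ passes.

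The lower bounds in step 3 sum to at most $1-\delta/2$ for each interval. Approximating $q_2$ within $\delta/(8m)$ thus suffices to choose valid dyadic probabilities with $O(\log(m/\delta))$ bits. The recurrences only add, multiply and divide positive numbers, so polynomial precision achieves this accuracy. The consensus is computed exactly from the stored dyadic probabilities.

## B RESOURCE LOWER BOUNDS

The next lemma is a widely spaced version of the source paper's uncovered-candidate construction.

**Lemma B.1 (Spaced candidates).** *For an integer cap $L'$, put $\ell=L'+1$ and place candidates at $\ell,2\ell,\ldots,p\ell$, where $m\ge(p+1)\ell$. A bank with at most $M'\ge1$ records has at most $M'-1$ timely candidates, meaning candidates $j$ with $C(\{j\})\le L'$. Conversely, for any set $H$ of inputs, some bank with at most $|H|+1$ records has work at most $3|H|$ on every $J\subseteq H$.*

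*Proof.* If $j$ is timely, one of the $\ell$ inputs in $(j,j+\ell]$ lies in a valid record. That record starts in this window, and the windows are disjoint. For the leftmost timely $j$, the window $(j-\ell,j]$ similarly supplies a further record, which starts before $j$.

For the converse, retain the maximal runs of $[m]\setminus H$. Only the inputs of $H$ and their adjacent gaps execute. □

*Proof of Theorem 5.* Put $r=M-1$. By Lemma B.1, any $r$ inputs can be served by a feasible bank within $L=3r$.

**Storage.** Use $M'$ candidates. In each of $T$ rounds, change one that is not timely for the current bank, so $N=T$. A fixed bank serving the $r$ most frequent candidates misses at most $T\max\{0,1-r/M'\}$ times. Letting $T\to\infty$ forces $(1+\epsilon)(1-r/M')\ge1$, which is (a).

**Deadline.** Put $k=\lceil1/\epsilon\rceil$, and let $J_1,\ldots,J_k$ be the residue classes modulo $k$ in $[rk]$. Each has $r$ inputs. Intersect the policy's records with $[rk]$, extend them to a complete ordered tree on $[rk]$, and retain every node. This cannot increase work. Since a node $I$ is hit by $\min\{|I|,k\}$ of the masks,

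$$\sum_iC(J_i)\ge\sum_I\min\{|I|,k\}.$$

Let $s_1,\ldots,s_p$ be the sizes of the maximal subtrees with at most $k$ leaves. Each of the $p-1$ nodes above them contributes $k$. A binary tree with $s$ leaves has average leaf depth at least $\log_2s$, so its node sizes sum to at least $s\log_2s+s$. Using $s\log_2(k/s)\le k$,

$$\sum_iC(J_i)\ge\sum_j(s_j\log_2s_j+s_j+k)-k\ge rk\log_2k.$$

If $L'<r\log_2k$, some $J_i$ forces a miss in every round. A bank serving the most frequent mask misses at most $(1-1/k)T$ times. Since $(1+\epsilon)(1-1/k)<1$, this contradicts the guarantee as $T\to\infty$ and proves (b).

**Additive term.** Take $r$ disjoint intervals $V_i$ of length $\ell_0=\lfloor m/r\rfloor$, and put $Q=1+4M'/r$. Each $V_i$ holds the possible positions of one hidden input. Call it active while $|V_i|>QL'$.

While at least $r/2$ intervals are active, one of them contains at most $4M'/r$ record boundaries. It has a subinterval of length at least $|V_i|/Q>L'$ with no boundary inside. Replace $V_i$ by this subinterval and change the hidden input. Every position in the subinterval gives the same record validities and forces all its inputs to be recomputed. The policy misses.

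At any time, choosing one position from each current $V_i$ gives a sequence consistent with all past feedback, on which a feasible bank never misses. The process therefore stops within $B$ rounds. More than $r/2$ intervals are then inactive, each after at least $\log(\ell_0/L')/\log Q-1$ rounds. This proves (c). □

## C LAWS WITH IDENTICAL FORECASTS

*Proof of Theorem 7.* Notation is local to this appendix. Set

$$r=\lceil5c/\eta\rceil,\quad\xi=\frac\eta{4r},\quad a=\lceil7/\xi\rceil,\quad g=\Big\lfloor\frac{M-1}4\Big\rfloor,\quad k=\lfloor\sqrt{g/a}\rfloor.$$

Take $M$ large enough that $k\ge1$ and $M\le5g$. Apply Lemma B.1 at cap $cL$ with $p=g(2r+2)$ candidates and $m=(p+1)(cL+1)$. Divide the candidates into $g$ cells of size $2r+2$. Every mask will change exactly one candidate per cell, so masks are points of $\Omega=[2r+2]^g$. For a signed measure, $\|\cdot\|_1$ denotes total absolute mass.

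**Cancelling low orders.** Let $S=\{0,1\}\cup\{aj^2:1\le j\le k\}$ and $\omega(t)=\prod_{v\in S\setminus\{t\}}(t-v)^{-1}$. Lagrange interpolation gives $\sum_{t\in S}\omega(t)F(t)=0$ for every polynomial $F$ of degree at most $k$.

The values $\omega(0)$ and $\omega(1)$ have opposite signs, and $|\omega(1)|\ge|\omega(0)|=1/(a^kk!^2)$. For $1\le j\le k$,

$$|\omega(aj^2)|=\frac2{(aj^2-1)\,a^k\,(k-j)!\,(k+j)!}\le\frac{4|\omega(0)|}{aj^2}.$$

For $i\in[r]$, let $u_{i,t}$ be uniform on the strings in $\{0,i\}^g$ with exactly $t$ entries equal to $i$. Let $u_0$ be the point mass at the zero string. Define a signed measure on $\{0,\ldots,r\}^g$ by

$$\psi_i=\sum_{t\in S}\frac{\omega(t)}{\omega(1)}u_{i,t}=u_{i,1}-\beta u_0+\zeta_i.$$

Here $0<\beta\le1$ is independent of $i$, and $\|\zeta_i\|_1\le7/a\le\xi$. In particular $\|\psi_i\|_1\le3$. The $u_{i,t}$-expectation of a function of at most $k$ coordinates is a polynomial of degree at most $k$ in $t$. Thus $\psi_i$ integrates every such function to zero.

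**Hiding the remaining orders.** Independently in each cell, label the candidates uniformly at random with $0,\ldots,r$, using each label twice. Lift a string $z$ to a random mask by choosing, in each cell $j$, one of the two candidates labeled $z_j$ uniformly. Write $\widetilde\psi$ for the resulting lift of a signed measure $\psi$. Lifting preserves $\|\cdot\|_1$.

Let $\|f\|_2$ be the norm under the uniform law on $\Omega$. We claim that every fixed $f:\Omega\to\mathbb R$ satisfies

$$\mathbb E_{\rm labels}\Big(\int f\,d\widetilde\psi_i\Big)^2\le9\cdot2^{-k}\|f\|_2^2.\tag{8}$$

Choose an orthonormal basis for one cell that includes the constant function, and expand $f$ in the product basis. Terms with at most $k$ nonconstant factors integrate to zero for every labeling. Let $f'$ be the sum of the other terms, and let $T_zf'$ be its mean under the lift of $z$.

For fixed $z$, we have $\mathbb E_{\rm labels}(T_zf')^2=\mathbb Ef'(x)f'(x')$, where $x,x'$ are independent lifts under the same random labeling. The mask $x$ is uniform. Independently in each cell, $x'$ agrees with $x$ with probability $\frac12$ and is otherwise uniform on the other $2r+1$ candidates.

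On mean-zero functions of one cell, this transition has eigenvalue $\frac12-\frac1{2(2r+1)}\in[0,\frac12]$. Hence $\mathbb E_{\rm labels}(T_zf')^2\le2^{-k}\|f\|_2^2$. Minkowski's inequality applied to $\sum_z\psi_i(z)T_zf'$ proves (8).

**Making the forecasts equal.** Let $V$ be the span of $1,\phi_1,\ldots,\phi_D$ on $\Omega$, with orthonormal basis $(e_j)$. By (8), some labeling satisfies

$$\sum_{i,j}\Big(\int e_j\,d\widetilde\psi_i\Big)^2\le9r(D+1)2^{-k}\le\xi^2.$$

The last inequality holds when $D\le2^{c_0\sqrt M}$, for a sufficiently small $c_0=c_0(c,\eta)$ and large $M$. Fix this labeling.

Let $\chi_i$ be the signed measure with density $\sum_j(\int e_j\,d\widetilde\psi_i)e_j$ relative to the uniform law. It has the same integrals as $\widetilde\psi_i$ on $V$, and Cauchy–Schwarz gives $\|\chi_i\|_1\le\xi$.

Put $E_i=\widetilde\zeta_i-\chi_i$, so that $\|E_i\|_1\le2\xi$. For every $i$, the measure $\widetilde u_{i,1}+E_i$ has the same integrals on $V$ as $\beta\widetilde u_0$. Writing $E_j^-$ for the negative part of $E_j$, define

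$$Q_i=\widetilde u_{i,1}+E_i+\sum_{j=1}^rE_j^-.$$

Each $Q_i$ is the probability measure $\widetilde u_{i,1}$ plus a nonnegative measure of mass at most $2r\xi=\eta/2$. All the $Q_i$ agree on $V$, and so have the same total mass. Normalizing them gives laws $P_i$ with identical forecasts, and for every event $\mathcal E$,

$$P_i(\mathcal E)\le\widetilde u_{i,1}(\mathcal E)+\eta/2.\tag{9}$$

**Completion.** The candidates labeled $0$ or $i$ number $4g\le M-1$. They include every change made under $\widetilde u_{i,1}$. Lemma B.1 and (9) therefore give a feasible bank with $P_i(C>L)\le\eta/2$.

Now take any bank with at most $cM$ records. Under $\widetilde u_{i,1}$, the mask contains one candidate labeled $i$, uniform among the $2g$ such candidates. Completion within $cL$ requires that candidate to be timely. Lemma B.1 allows at most $cM$ timely candidates across all labels. By (9),

$$\frac1r\sum_{i=1}^rP_i(C\le cL)\le\frac{cM}{2gr}+\frac\eta2\le\eta.\qquad\square$$
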